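# Success Exponents of Orthogonal Matching Pursuit for Gaussian and Flat Sparse Signals with Too Few Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit (OMP) is a standard greedy method for finding a $K$-sparse signal $x\in\mathbb R^n$ from $y=Ax$. For an $m\times n$ Gaussian matrix $A$, Wen and Yu used prior information on the nonzero entries to bound from below the probability that OMP succeeds in $K$ iterations. We ask how far such bounds can be raised when $m$ is too small for reliable recovery.

Let $K$ and $n/K$ tend to infinity, with $m\sim2\theta K\ln(n/K)$. For Gaussian nonzero entries and $0<\theta<\theta_*\approx0.214$, the probability is $e^{-(J(\theta)+o(1))K}$. For entries of equal magnitude and $0<\theta<1$, it is at most $\binom nK^{-c(\theta)+o(1)}$, with equality when $\theta>1/5$. Both exponents are explicit.

We also find the exact exponent for Gaussian entries when $m/K\to\kappa>1$ and $\ln(n/K)=o(K)$. If in addition $n$ exceeds an explicit power of $K$, then with high probability no signal with entries of equal magnitude is recovered in $K$ iterations.

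## 1. Introduction

Compressed sensing seeks a signal $x\in\mathbb R^n$, whose support $\Omega$ has $K$ elements, from
$$y=Ax. \tag{1}$$
Throughout, $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of $x$.

The OMP algorithm [1] starts from $r^0=y$ and $\mathcal S_0=\emptyset$. Iteration $k$ selects an index $s^k$ maximizing $|\langle A_j,r^{k-1}\rangle|$, and sets $\mathcal S_k=\mathcal S_{k-1}\cup\{s^k\}$ and $r^k=P^\perp_{\mathcal S_k}y$. Here $P_{\mathcal S}^\perp$ projects onto the orthogonal complement of the columns indexed by $\mathcal S$. Let $\mathbb S$ be the event that OMP recovers $x$ in $K$ iterations, that is, $\mathcal S_K=\Omega$.

Most work on $\mathbb P(\mathbb S)$ gives lower bounds. Tropp and Gilbert [2] showed that about $4K\ln n$ measurements suffice, and Fletcher and Rangan [3] reduced this to $2K\ln(n-K)$. Wen and Yu [4] considered signals satisfying
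$$\|x_{\mathcal S}\|_1^2\le\phi(|\mathcal S|)\|x_{\mathcal S}\|_2^2\qquad(\mathcal S\subseteq\Omega) \tag{2}$$
for a nondecreasing function $\phi$. They obtained
$$\mathbb P(\mathbb S)\ge\max_\epsilon\,(1-e^{-\epsilon^2m/2})\prod_{k=1}^K\Bigg(1-\frac{e^{-\eta^2m/(2\phi(k))}}{\eta\sqrt{\pi m/(2\phi(k))}}\Bigg)^{n-K}, \tag{3}$$
where $\epsilon>0$ and $\eta=1-\sqrt{K/m}-\epsilon\ge\sqrt{2\phi(K)/(\pi m)}$. The proof appears in [5]. For *flat* signals, whose nonzero entries have equal magnitudes, $\phi(K)=K$. For *Gaussian* signals, meaning $x_\Omega\sim\mathcal N(0,\sigma^2I)$, they propose $\phi(K)=0.8K$ when $K$ is large.

Less is known in the other direction. For equal coefficients and nearly proportional dimensions, Su [6] showed that forward selection typically makes its first error after $o(K)$ steps. That result does not give the rate at which the success probability decays. Such rates have been computed for basis pursuit in the proportional regime [7, 8], but we know of none for OMP.

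This paper computes rates for OMP in the regimes stated in the abstract. The upper bounds on $\mathbb P(\mathbb S)$ limit every possible improvement of (3). The matching lower bounds come from constructing the rare signals and matrices on which OMP still succeeds.

## 2. Main Results

All limits are taken with
$$K\to\infty,\qquad L:=\ln(n/K)\to\infty,$$
so that $\ln\binom nK=(1+o(1))KL$. Write $\psi(\rho)=\rho-1-\ln\rho$ and $t_+=\max(t,0)$.

We begin with flat signals. For $0<\theta<1$, define
$$c(\theta)=\min_{\rho>0}\Big\{\theta\psi(\rho)+\int_0^1(1-\mu(s))_+^2\,ds\Big\},\qquad \mu(s)=\frac{\sqrt{\theta\rho}}{s}\,e^{-\frac{1-s}{2\theta}}. \tag{4}$$
The function $c$ is continuous and takes values in $(0,1)$.

**Theorem 1.** *Let $x$ be flat and $m/(2KL)\to\theta\in(0,1)$. Then*
$$\mathbb P(\mathbb S)\le\binom nK^{-c(\theta)+o(1)}.$$
*If $1/5<\theta<1$, equality holds.*

For comparison, the factor $k=K$ alone shows that the right-hand side of (3) is at most $\exp(-K(n/K)^{1-\theta-o(1)})$. For flat signals and $\theta>1/5$, the power of $n/K$ in this exponent can therefore be replaced by $c(\theta)\ln(n/K)$, and by nothing asymptotically smaller. For $\theta\le1/5$ we prove only the upper bound.

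It is suggested in [4] that basis pursuit may be preferable when (3) is small. The next corollary gives a range in which both methods usually fail, but OMP is exponentially more likely to succeed, even on flat signals.

**Corollary 1.** *Let $x$ be flat and $m/(2KL)\to\theta\in[1/2,1)$. The probability that $x$ minimizes the $\ell_1$ norm subject to (1) is at most $\binom nK^{-\theta\psi(1/\theta)+o(1)}$, and $\theta\psi(1/\theta)>c(\theta)$.*

At $\theta=1/2$, these two exponents are about $0.15$ and $0.03$.

Next, we turn to Gaussian signals. Let $t_*\approx1.369$ be the positive solution of $2\int_0^1v^2e^{t^2(1-v^2)/2}dv=1$, and put
$$\theta_*=t_*e^{-t_*^2/2}/\sqrt{2\pi}\approx0.214.$$
For $0<\theta<\theta_*$, let $b>t_*$ be the solution of
$$\frac1\theta=2+b^2+\frac2b\,e^{b^2/2}\int_b^\infty e^{-u^2/2}du, \tag{5}$$
and define
$$J(\theta)=\frac{b^2}2+\ln\frac{\sqrt{2\pi}\,\theta}{b}-\frac\theta4\Big[(b^2-1)^2-(t_*^2-1)^2\Big].$$
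For example, $J(0.1)\approx0.35$, and $J(\theta)\sim1/(4\theta)$ as $\theta\to0$.

**Theorem 2.** *Let $x$ be Gaussian and $m/(2KL)\to\theta\in(0,\theta_*)$. Then $J(\theta)>0$ and, with probability taken over both $A$ and $x$,*
$$\mathbb P(\mathbb S)=e^{-(J(\theta)+o(1))K}.$$

Here (3) with $\phi(K)=0.8K$ is at most $\exp(-K(n/K)^{1-1.25\theta-o(1)})$. Theorems 1 and 2 also show that the prior changes the order of $-\ln\mathbb P(\mathbb S)$. For $\theta<\theta_*$, the order is $K$ for Gaussian signals and at least $KL$ for flat ones.

The exponent $J$ also measures how much prior information OMP needs. Let $D$ denote relative entropy.

**Corollary 2.** *Let $m/(2KL)\to\theta\in(0,\theta_*)$. If $\mathbb P(\mathbb S)\to1$ when $x_\Omega$ has law $\pi_K$, then*
$$D\big(\pi_K\,\|\,\mathcal N(0,\sigma^2I)\big)\ge(J(\theta)-o(1))K.$$
*If $\ln K=o(\ln n)$, then for each $\eta>0$ some law with i.i.d. entries and relative entropy at most $(J(\theta)+\eta)K$ achieves $\mathbb P(\mathbb S)\to1$.*

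Finally, we let $m$ be proportional to $K$.

**Theorem 3.** *Suppose that $m/K\to\kappa\in(1,\infty)$ and $L=o(K)$. Put $\ell_\kappa=\ln\frac\kappa{\kappa-1}$ and $\omega(\kappa)=1-(\kappa-1)\ell_\kappa$.*

*(a) If $x$ is Gaussian, then $\mathbb P(\mathbb S)=\binom nK^{-\omega(\kappa)+o(1)}$.*

*(b) If $x$ is flat and $\liminf\ell_\kappa L/\ln K>1$, then eventually $\mathbb P(\mathbb S)\le\binom nK^{-C}$ for every fixed $C$. Under the same condition, with probability tending to one, no flat signal with $K$ nonzero entries, on any support, is recovered in $K$ iterations.*

For instance, take $m=4K$ and $n=K^5$. A Gaussian signal is recovered with probability $\binom nK^{-\omega(4)+o(1)}$, where $\omega(4)\approx0.137$. On a flat signal, OMP does worse than guessing the support at random.

## 3. Proofs

We borrow the run restricted to $\Omega$ from [2] and the Brownian description of the other columns from [3]. Change of measure is a classical route to exponents of correct decoding, as in [9]. The criterion in Lemma 6 is related to the signal-to-interference ratio used in [10] for a variant of OMP that is given the order of the entries.

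### 3.1. Useful lemmas

Take $\Omega=\{1,\dots,K\}$ and $\Gamma=A_\Omega^\top A_\Omega$. By scaling and sign symmetry, take $x_\Omega=\mathbf 1$ for flat signals and $\sigma=1$ for Gaussian ones. Call an event *negligible* if its probability is eventually at most $e^{-CKL}$ for every fixed $C$. We use four standard facts.

* **(F1)** For a fixed order of the columns, $A_\Omega=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with independent entries. Moreover $R_{kk}>0$, $mR_{kk}^2\sim\chi^2_{m-k+1}$, and $R_{kj}\sim\mathcal N(0,1/m)$ for $j>k$ [11].
* **(F2)** With probability at least $1-2e^{-mt^2/2}$, all singular values of $A_\Omega$ are within $\sqrt{K/m}+t$ of $1$ [12]. Also $\mathbb P(\sigma_{\min}(A_\Omega)\le t)\le(emt/(m-K+1))^{m-K+1}$ [13, Prop. A.3].
* **(F3)** For $\rho\ge1$, $\mathbb P(\chi_d^2\ge\rho d)\le e^{-d\psi(\rho)/2}$.
* **(F4)** For any event $E$ and law $\mathbb Q$, $\mathbb Q(E)\ln(1/\mathbb P(E))\le D(\mathbb Q\|\mathbb P)+\ln2$.

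From now on, $s^k$, $\mathcal S_k$ and $r^k$ refer to OMP with its search restricted to $\Omega$. Define
$$Z_k=\|r^{k-1}\|_2^2,\qquad h_k=\max_{j\in\Omega}|\langle A_j,r^{k-1}\rangle|,\qquad\Theta=\max_{k\le K}\frac{Z_k}{Kh_k^2}.$$
Up to a null set, $\mathbb S$ occurs exactly when $|\langle A_j,r^{k-1}\rangle|<h_k$ for all $j\notin\Omega$ and $k\le K$. We have
$$Z_k-Z_{k+1}=h_k^2\big/\|P^\perp_{\mathcal S_{k-1}}A_{s^k}\|_2^2. \tag{6}$$
With $U=\Omega\setminus\mathcal S_{k-1}$ and the Schur complement $M=((\Gamma^{-1})_{UU})^{-1}$, we also have
$$A_U^\top r^{k-1}=Mx_U,\qquad Z_k=x_U^\top Mx_U. \tag{7}$$
The eigenvalues of $M$ lie between the extreme eigenvalues of $\Gamma$. Hence
$$h_k\ge\lambda_{\min}(\Gamma)\min_{j\in\Omega}|x_j|,\qquad Z_k\le|U|\,h_k^2/\lambda_{\min}(\Gamma). \tag{8}$$

**Lemma 1.** *Let $B$ be a standard Brownian motion, $\ell\ge1$ and $0<v_0\le v_1$. Then*
$$\mathbb P\big(\exists v\le v_1:\ B(v)^2\ge2\ell\max(v,v_0)\big)\le12\big(1+\ell\ln(v_1/v_0)\big)e^{-\ell}.$$

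*Proof.* Put $u_i=v_0(1+1/\ell)^i$. The event implies $\max_{v\le u_{i+1}}B(v)^2\ge2\ell u_i$ for some integer $0\le i\le2\ell\ln(v_1/v_0)$. By the reflection principle, each of these events has probability at most $2e^{1-\ell}$. ∎

**Lemma 2.** *Fix $\delta\in(0,1)$ and $C>0$, and condition on $A_\Omega$ and $y$. The following hold eventually.*

*(a) If $mh_k^2\le2(1-\delta)LZ_k$ for some $k$, then $\mathbb S$ has conditional probability at most $\exp(-Ke^{\delta L/2})$, which is negligible.*

*(b) If $mh_k^2\ge2(1+\delta)L\max(Z_k,e^{-CL}Z_1)$ for all $k$, then $\mathbb S$ has conditional probability at least $\exp(-Ke^{-\delta L/2})$.*

*Proof.* In (a), each column outside $\Omega$ independently causes failure at iteration $k$ with probability at least a constant times $L^{-1/2}e^{-(1-\delta)L}$. There are $n-K\sim Ke^L$ such columns.

For (b), note that $\langle r^{k-1},r^{l-1}\rangle=Z_{\max(k,l)}$. So for $j\notin\Omega$, the sequence $\langle A_j,r^{k-1}\rangle$ has the law of $B(Z_k/m)$. By Lemma 1, each such column independently causes failure with probability $O(L^2e^{-(1+\delta)L})$. ∎

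A union bound over all $K!$ selection orders would be too costly, so we group iterations. For a fixed integer $N\ge2$, let $k_i=1+\lfloor iK/N\rfloor$ and $n_i=k_i-k_{i-1}$. The indices selected at iterations $k_{i-1}\le k<k_i$ form the $i$-th *block*. The numbers $Z_{k_i}$ depend on the run only through this ordered partition of $\Omega$, and there are at most $N^K$ such partitions.

**Lemma 3.** *Suppose that $L=o(m)$ and $\liminf m/K>1$. Fix $\delta\in(0,1)$ and $N$. Outside a negligible event, $\mathbb S$ implies*
$$Z_{k_i}\le Z_{k_{i-1}}\exp\Big(-\frac{2(1-\delta)Ln_i}{m-k_{i-1}+1}\Big)\qquad(1\le i<N).$$

*Proof.* Let $d=m-k_{i-1}+1$. For fixed disjoint $S,T\subset\Omega$ of sizes $k_{i-1}-1$ and $n_i$, we have $m\|P_S^\perp A_T\|_F^2\sim\chi^2_{n_id}$. By (F3) and a union bound, outside a negligible event all these variables are at most $(1+\delta/2)n_id$.

By Cauchy–Schwarz, the sum of $1/(m\|P^\perp_{\mathcal S_{k-1}}A_{s^k}\|_2^2)$ over block $i$ is then at least $n_i/((1+\delta/2)d)$. Now apply (6) and Lemma 2(a) with $\delta/2$. ∎

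### 3.2. Proof of Theorem 1

For a function $w$ on $(0,1]$, put
$$W(s)=\int_0^sw^2,\qquad\mathcal E(w)=\int_0^1\frac{(w(s)-1)^2}s\,ds.$$
In what follows, $s$ is the fraction of indices not yet selected, and $KW(s)$ approximates the squared norm of the residual.

**Lemma 4.** *If $\mathcal E(w)<\infty$, then for $0<t\le1$,*
$$\int_0^t\frac{(w-1)^2}s\,ds=\psi\Big(\frac{W(t)}t\Big)+\int_0^t\Big(\frac w{\sqrt W}-\frac{\sqrt W}s\Big)^2ds.$$

*Proof.* The two sides have the same derivative almost everywhere. Also $(\sqrt{W(t)}-\sqrt t)^2\le\int_0^t(w-1)^2=o(t)$, so $\psi(W(t)/t)\to0$ as $t\to0$. ∎

**Upper bound.** Fix $\theta<\theta''<\theta'$ and $N$. By Lemma 3, outside a negligible event, success implies that some ordered partition satisfies
$$Z_{k_i}\le e^{-1/(\theta''N)}Z_{k_{i-1}}\qquad(1\le i<N). \tag{9}$$

Fix a partition and apply (F1) in a compatible order. Then $Z_{k_i}=\sum_{k\ge k_i}z_k^2$, where
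$$z_k=(R\mathbf 1)_k=R_{kk}+g_k\sqrt{(K-k)/m},\qquad g\sim\mathcal N(0,I_K).$$
The quantity $(\sum_k(R_{kk}-1)^2)^{1/2}$ has mean $o(\sqrt K)$ and is an $m^{-1/2}$-Lipschitz function of standard Gaussian variables. For any fixed $\delta>0$, Gaussian concentration makes it at most $\delta\sqrt K$ outside a negligible event.

Assume this bound, (9), and $\|g\|_2^2\le m/\theta$. Define
$$w(s)=1+g_k\sqrt{sK/m}\qquad\text{for }K-k<sK\le K-k+1.$$
Then $\mathcal E(w)=\|g\|_2^2/m$. By Lemma 4, $W(s)/s$ stays in the compact set $\{\psi\le1/\theta\}\subset(0,\infty)$.

With $s_i=(K-k_i+1)/K$, the triangle inequality gives
$$\big|\sqrt{W(s_i)}-\sqrt{Z_{k_i}/K}\big|\le\delta+o(1).$$
For small enough $\delta$, (9) therefore yields $W(s_i)\le e^{-1/(\theta'N)}W(s_{i-1})$.

On $[s_i,s_{i-1}]$, the squared $L^2$ norm of $w/\sqrt W$ is $\ln(W(s_{i-1})/W(s_i))\ge1/(\theta'N)$. Put $\rho=W(1)$. Lemma 4 and the triangle inequality on each interval give
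$$\frac{\|g\|_2^2}m\ge\psi(\rho)+\frac1{\theta'N}\sum_{i=1}^{N-1}\Big(1-\frac{\sqrt{\theta'\rho}\,e^{-(i-1)/(2\theta'N)}}{1-i/N}\Big)_+^2-o(1).$$
These Riemann sums converge uniformly for $\rho$ in the compact set. Given small $\eta>0$, we can thus choose $\theta'$ and $N$ so that $\|g\|_2^2\ge m(c(\theta)/\theta-\eta)$. This inequality also holds if $\|g\|_2^2>m/\theta$.

Since $K=o(m)$, (F3) bounds its probability by $e^{-(c(\theta)-\theta\eta+o(1))KL}$. The union over $N^K=e^{o(KL)}$ partitions proves the upper bound.

**Lower bound.** We first construct a nearly optimal $w$. Define
$$\beta(s)=\frac{w(s)-1}s,\qquad q(s)=w(s)-\int_0^s\beta w.$$

**Lemma 5.** *Let $1/5<\theta<1$ and $\eta>0$. There is a partition of $(0,1]$ into finitely many intervals $I_i=(\sigma_{i-1},\sigma_i]$ and a bounded positive function $w$, of the form $1/(1+\nu_is)$ on $I_i$, such that:*

*(i) $\theta\mathcal E(w)\le c(\theta)+\eta$ and $W\le(\theta+\eta)w^2$;*

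*(ii) $q$ equals a constant $q_i$ on $I_i$, and $1=q_1<q_2<\cdots$;*

*(iii) $q-1<2w$.*

*Proof.* A minimizer $\rho$ in (4) satisfies
$$\theta\rho=\theta+\int_0^1\mu(1-\mu)_+\,ds,\qquad\text{so}\qquad1\le\rho\le1+\frac1{4\theta}. \tag{10}$$
We claim that $\theta\rho<1$. For $\theta<1/2$ this follows from (10). For $\theta\ge1/2$, $\mu$ is decreasing. Then $\theta\rho\ge1$ would give $\mu\ge1$, hence $\rho=1$ by (10), a contradiction.

Thus $\mu(1)<1$. Since $\ln\mu$ is strictly convex and $\mu(0+)=\infty$, there is a unique $s_*\in(0,1)$ with $\mu(s_*)=1$. Also $\mu'(s_*)<0$, which means $s_*<2\theta$. Define a continuous function by
$$w(s)=\begin{cases}1/(1+\nu_1s),&s\le s_*,\\ \sqrt{\rho/\theta}\,e^{-(1-s)/(2\theta)},&s\ge s_*,\end{cases}\qquad1+\nu_1s_*=\theta/s_*.$$

On $(0,s_*]$ we have $W=sw$. There $W/w^2=s(1+\nu_1s)$ increases to $\theta$, because $s_*<2\theta$. On $[s_*,1]$ we have $W=\theta w^2$ and $\mu=\theta w/s$. In particular $W(1)=\rho$, and Lemma 4 gives $\theta\mathcal E(w)=c(\theta)$.

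On $(0,s_*]$ we have $q=1$. On $(s_*,1]$,
$$q'=\frac ws\Big(1+\frac s{2\theta}-w\Big).$$
The bracket is concave. It is positive at $s_*$, where $w=s_*/\theta$, and it is positive at $1$ by (10). Hence $q'>0$.

For $s\ge s_*$, differentiation verifies the identity in
$$q(s)-1-w(s)=\frac1\theta\int_{s_*}^s\mu(1-\mu)-\frac{W(s)}s<\frac{s-s_*}{4\theta}.$$
Let $w_*=w(s_*)$. The inequality $e^t\ge et$ gives $w(s)\ge ew_*(s-s_*)/(2\theta)$. Moreover $w_*=\sqrt{\rho/\theta}\,e^{-1/(2\theta)}e^{w_*/2}$, and $\theta^{-1/2}e^{-1/(2\theta)}>0.18$ for $1/5<\theta<1$. Therefore $w_*>0.18e^{0.09}>1/(2e)$, which proves (iii) for this $w$, with a uniform margin.

Finally, put $\nu(s)=(1/w(s)-1)/s$. Since $q'=-sw^2\nu'$, the function $\nu$ is strictly decreasing on $[s_*,1]$. Take $I_1=(0,s_*]$, partition $(s_*,1]$ finely, and replace $\nu$ on each interval by its value at the right endpoint. The new $q$ is constant on each interval and jumps upward between intervals. The new $w$, $\beta$ and $q$ converge uniformly to the old ones as the mesh shrinks. This gives (i)–(iii). ∎

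Apply Lemma 5 at some $\theta_0\in(1/5,\theta)$, with $\theta_0+\eta<\theta$.

*Step 1: a new law for $A_\Omega$.* Let $T$ be the $K\times K$ lower triangular matrix with unit diagonal and $T_{kj}=\beta(k/K)/K$ for $j<k$. The entries of $T-I$ and $T^{-1}-I$ are $O(1/K)$, so $T$ and $T^{-1}$ have bounded operator norms.

Let $\mathbb Q$ be the law of $A_\Omega T$. Since $\det T=1$,
$$D(\mathbb Q\|\mathbb P)=\frac m2(\|T\|_F^2-K)=\frac m2(\mathcal E(w)+o(1)).$$

On each $I_i$ we have $\beta'=\beta^2$, so $\beta(s)+\int_s^1\beta^2$ equals a constant $H_i$ there. Say that column $j$ has *type* $i$ if $j/K\in I_i$. Let $H$ be the matrix with entries $H_{\max(i,i')}$. Define $G$ by
$$G_{jj'}=\delta_{jj'}+H_{\max(i,i')}/K\qquad\text{when $j,j'$ have types $i,i'$}.$$
Direct multiplication gives $\|T^\top T-G\|\to0$.

By (F2), there is a sequence $\epsilon_K\to0$ such that $\mathcal G=\{\|\Gamma-G\|\le\epsilon_K\}$ has $\mathbb Q(\mathcal G)\to1$. By (F4),
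$$\mathbb P(\mathcal G)\ge e^{-(\theta\mathcal E(w)+o(1))KL}. \tag{11}$$

*Step 2: the correlations on $\mathcal G$.* Put $p_i=|I_i|$. For $u\in\prod_i[0,p_i]$, define
$$F(u)=\mathbf 1+(I+H\operatorname{diag}u)^{-1}H(p-u),\qquad E(u)=(p-u)^\top F(u).$$
The inverse exists because $I+(\operatorname{diag}u)^{1/2}H(\operatorname{diag}u)^{1/2}$ is a limit of compressions of $G$, and so is positive definite. The matrix $(I+H\operatorname{diag}u)^{-1}H$ is symmetric, and differentiation gives
$$\partial E/\partial u_i=-F_i^2.$$

Suppose that $Ku_i$ columns of type $i$ have been selected. Let $v$ equal $1$ on unselected indices and $1-F_i$ on selected indices of type $i$. Up to $O(1/K)$ in each entry, $Gv$ vanishes on selected indices and equals $F_i$ on unselected indices of type $i$. These are the normal equations of the least squares step, with $v$ the coefficient vector of the residual.

Replacing $G$ by $\Gamma$ changes every matrix $M$ in (7) by $o(1)$ in norm. So, uniformly over $\mathcal G$ and over selected sets:

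* the correlations of the unselected columns differ from the values $F_i(u)$ by $o(\sqrt K)$ in $\ell_2$ norm;
* the squared norm of the residual is $KE(u)+o(K)$.

Consider the states $u^s_i=|I_i\cap(s,1]|$. To evaluate $F$ and $E$ there, use $T$ itself as the sensing matrix and select the columns $j>sK$. They span the coordinates $k>sK$, and $(T\mathbf 1)_k=w(k/K)+O(1/K)$. It follows that
$$E(u^s)=W(s),\qquad F_i(u^s)=w(s)-q(s)+q_i\quad\text{if }u_i^s<p_i. \tag{12}$$
By Lemma 5(ii) and (iii), the type with $s\in I_i$ has $F_i=w(s)$, and every other unexhausted type has $|F_i|<w(s)$.

*Step 3: OMP follows these states.* Take any sequence of matrices in $\mathcal G$. As functions of $t=k/K$, the linearly interpolated states are uniformly Lipschitz. Let $u(t)$ be a subsequential uniform limit.

If $k/K\to t$ and $u_i(t)<p_i$, then Step 2 gives $\liminf h_k\ge|F_i(u(t))|$. Since $\max_j\Gamma_{jj}\to1$, (6) and Fatou's lemma imply, for almost every $t$,
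$$\sum_iF_i^2\,\dot u_i=-\frac d{dt}E(u(t))\ge\max_{i:\,u_i<p_i}F_i^2.$$
The $\dot u_i$ are nonnegative, sum to one, and vanish for exhausted types. So only maximizing types can grow.

At each state $u^s$ with $s>0$ the maximizer is unique by Step 2, and it remains so for a short time by continuity. Starting from $u(0)=u^1$, this forces $u(t)=u^{1-t}$ for all $t$.

If $k/K\to1-s$ with $s>0$, then (12) gives
$$\limsup\frac{Z_k}{Kh_k^2}\le\frac{W(s)}{w(s)^2}\le\theta_0+\eta.$$
If $s=0$, the ratio tends to zero by (8). Thus $\Theta\le\theta_0+\eta+o(1)$ uniformly on $\mathcal G$.

On $\mathcal G$ we also have $Z_1=O(K)$, and $h_k$ is bounded below by (8). Lemma 2(b) now gives $\mathbb P(\mathbb S\mid\mathcal G)\ge e^{-o(K)}$. Combine this with (11), and let $\theta_0\uparrow\theta$ and $\eta\downarrow0$. ∎

### 3.3. Proof of Corollary 1

If $x$ is an $\ell_1$ minimizer, some $v\in\mathbb R^m$ satisfies $A_\Omega^\top v=\mathbf 1$ and $\|A^\top v\|_\infty\le1$.

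We use the following bound from [14]. For a class of VC dimension $d$ and $N\ge\max(d,8/p)$ i.i.d. points, the probability that the points miss some member of measure greater than $p$ is at most $2(2eN/d)^d2^{-pN/2}$.

Apply it to the $N=n-K$ columns outside $\Omega$ and to half-spaces, so that $d=m+1$. A half-space at distance $\sqrt{2(1-\delta)L/m}$ from the origin eventually has measure greater than $p=Ke^{\delta L/2}/N$. Also $d\ln(2eN/d)=O(KL^2)$. So, outside a negligible event, every such half-space contains a column. This forces $\|v\|_2^2\le m/(2(1-\delta)L)$.

Since $K=\langle y,v\rangle$, the $\chi_m^2$ variable $m\|y\|_2^2/K$ must be at least $2(1-\delta)KL$. Now use (F3) and let $\delta\to0$.

For $\theta\ge1/2$, the objective in (4) equals $\theta\psi(1/\theta)$ at $\rho=1/\theta$. This point is not a minimizer, by the proof of Lemma 5. ∎

### 3.4. Proofs of Theorem 2 and Corollary 2

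Let $V_x(t)=K^{-1}\sum_{j:\,|x_j|\le t}x_j^2$.

**Lemma 6.** *Fix $\vartheta,\eta,b,C>0$. There is $\epsilon>0$ such that the following hold whenever $\|\Gamma-I\|\le\epsilon$.*

*(a) If $V_x(t)\le\vartheta t^2$ for all $t>0$, then $\Theta\le\vartheta+\eta$.*

*(b) If $\Theta\le\vartheta$ and $\|x\|_2^2\le CK$, then $V_x(t)\le\vartheta t^2+\eta$ for $0<t\le b$.*

*Proof.* Put $\xi_k=|x_{s^k}|$ and $X_k=\sum_{i\ge k}\xi_i^2$. For $\epsilon\le1/2$, (6) and (7) give
$$\sum_{i\ge k}(\xi_i-h_k)_+^2\le\epsilon^2X_k,\qquad|Z_k-X_k|\le\epsilon X_k,\qquad\sum_{i\ge k}h_i^2\le(1+3\epsilon)X_k. \tag{13}$$

For (a), split the remaining entries at $(1+\delta)h_k$. This gives
$$X_k\le\vartheta K(1+\delta)^2h_k^2+(1+1/\delta)^2\epsilon^2X_k.$$
Choose $\delta$ small and then $\epsilon$ small.

For (b), take a large integer $N$ and $\epsilon\le N^{-2}$. Let $k_0$ be the first iteration with $h_k\le N$. By (13), $k_0-1\le3CK/N^2$.

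For $k\ge k_0$, let $\bar h_k$ be $\min_{i\le k}h_i$ rounded up to a multiple of $1/N$. This sequence is constant on at most $N^2$ intervals, and $h_k\le\bar h_k$ at the start of each. Apply (13) at those starting points and use $\bar h_k\le h_k+1/N$ to obtain
$$\sum_{k\ge k_0}(\xi_k-h_k)_+^2\le2N^2\epsilon^2CK+2K/N^2=O(K/N^2).$$
By Cauchy–Schwarz, $\sum_{k\ge k_0}(\xi_k^2-h_k^2)_+=O(K/N)$. The last inequality in (13) then gives $\sum_{k\ge k_0}(h_k^2-\xi_k^2)_+=O(K/N)$. So for fixed $\delta>0$ and large $N$, at most $\delta K$ iterations have $h_k^2>\xi_k^2+\delta$.

Given $t\le b$, let $k$ be the first iteration with $h_k^2\le t^2+\delta$, or $K+1$ if there is none. At most $\delta K$ entries of magnitude at most $t$ are selected before iteration $k$. Therefore
$$V_x(t)\le\delta b^2+X_k/K\le\delta b^2+\vartheta(t^2+\delta)/(1-\epsilon).$$
Taking $\delta$ small and $N$ large proves (b). ∎

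**The extremal density.** The left-hand side of the equation defining $t_*$ is increasing and unbounded. It is at most $14/15$ at $t=1$, so $t_*>1$. Integration by parts gives
$$\int_0^{t_*}e^{-u^2/2}du=(t_*+t_*^3/2)e^{-t_*^2/2}. \tag{14}$$
Hence the right-hand side of (5) equals $1/\theta_*$ at $b=t_*$. Its derivative is at least $2b-2/b>0$ for $b>1$. So $b$ and $J$ are well defined and continuous in $\theta$.

Let $\gamma(u)=\sqrt{2/\pi}\,e^{-u^2/2}$ be the density of $|x_j|$. Put $\tau=e^{b^2/2}/b$ and $a=e^{t_*^2/2}/\tau<b$. Define $\Lambda(u)=\ln(\tau u)/u^2$ on $[a,b]$, and extend it continuously by constants on both sides. It is nonincreasing, with $\Lambda(b)=1/2$. Set
$$f(u)=2\theta\tau\,e^{-u^2\Lambda(u)}\qquad(u\ge0).$$
On $[a,b]$ we have $f(u)=2\theta/u$. By (14), the masses of $[0,a]$ and $[a,b]$ are $\theta(2+t_*^2)$ and $\theta(b^2-t_*^2)$. Thus (5) says that $f$ is a probability density.

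Let $V_f(t)=\int_0^tu^2f(u)\,du$. By the definition of $t_*$, the ratio $V_f(t)/t^2$ increases to $\theta$ on $(0,a]$. Also $V_f'(t)=2\theta t$ on $[a,b]$, and $V_f'(t)\le2\theta t$ for $t>b$. Hence
$$V_f(t)\le\theta t^2\quad\text{for all }t>0,\qquad\text{with equality on }[a,b]. \tag{15}$$
Finally,
$$\ln\frac{f(u)}{\gamma(u)}=\ln(\sqrt{2\pi}\,\theta\tau)-\int_a^bu^2\,\mathbf 1_{\{u\le t\}}\,|\Lambda'(t)|\,dt, \tag{16}$$
and
$$\int_a^bt^2|\Lambda'(t)|\,dt=\tfrac14\big[(b^2-1)^2-(t_*^2-1)^2\big].$$
Together with (15), these give $D(f\|\gamma)=J(\theta)$. This is positive because $f\ne\gamma$.

**Upper bound.** Choose $C$ so that $\mathbb P(\|x\|_2^2>CK)\le e^{-2J(\theta)K}$, and fix $\eta>0$. Apply (F2), Lemma 2(a) and Lemma 6(b). Outside an event of probability $O(e^{-2J(\theta)K})$, success implies $V_x(t)\le\theta t^2+\eta$ on $[a,b]$. By (16), this implies
$$\prod_{j\in\Omega}\frac{f(|x_j|)}{\gamma(|x_j|)}\ge e^{(J(\theta)-\eta\Lambda(a))K}.$$
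The product has mean one. Markov's inequality, followed by $\eta\to0$, proves the upper bound.

**Lower bound.** Take $\theta_0<\theta_1<\theta$. Let $f_N$ be the extremal density for $\theta_0$, conditioned on $[1/N,N]$. Then $D(f_N\|\gamma)\to J(\theta_0)$ as $N\to\infty$.

Under $\mathbb Q$, give $x_\Omega$ i.i.d. symmetric entries whose magnitudes have density $f_N$. For large fixed $N$, (15) and the uniform law of large numbers show that the event
$$\mathcal X=\{V_x(t)\le\theta_1t^2\text{ for all }t>0,\ \ 1/N\le|x_j|\le N\text{ for all }j\in\Omega\}$$
has $\mathbb Q(\mathcal X)\to1$. By (F4), $\mathbb P(\mathcal X)\ge e^{-(D(f_N\|\gamma)+o(1))K}$.

For each $x\in\mathcal X$, (F2), Lemma 6(a), (8) and Lemma 2(b) give
$$\mathbb P(\mathbb S\mid x)\ge(1-o(1))\exp(-Ke^{-\delta L/2}) \tag{17}$$
with a fixed $\delta>0$. Letting $N\to\infty$ and then $\theta_0\uparrow\theta$ proves Theorem 2.

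The first claim of Corollary 2 is (F4) applied to $\mathbb S$. If $\ln K=o(\ln n)$, the right-hand side of (17) tends to one, so $\mathbb Q$ proves the second claim. ∎

### 3.5. Proof of Theorem 3

Volumes are taken in the $K$-dimensional range of $A_\Omega$.

**Lemma 7.** *Let $a_1\ge\dots\ge a_K>0$ with $\ln(a_1/a_K)=O(L)$. Uniformly in $A_\Omega$, the set of $y$ whose restricted run satisfies $Z_k\le Ka_k^2$ for all $k$ has volume at most $e^{o(KL)}\prod_ka_k$.*

*Proof.* Fix an ordered partition into $N$ blocks. Gram–Schmidt splits the range into orthogonal subspaces of dimensions $n_i$. If the run produces this partition, the $i$-th component of $y$ has norm at most $\sqrt K\,a_{k_{i-1}}$.

A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Summing over partitions therefore bounds the volume by
$$e^{O_N(K)}(a_1/a_K)^{\lceil K/N\rceil}\prod_ka_k.$$
Since $N$ is arbitrary, the lemma follows. ∎

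**Upper bound in (a), and proof of (b).** For both kinds of signal, (F3) gives $Z_1\le KL^4$ outside a negligible event. Fix $\eta>0$ and use Lemma 3 with small $\delta$ and large $N$. Outside a negligible event, success then implies $Z_k\le Ka_k^2$ for a deterministic nonincreasing sequence satisfying
$$|\ln a_k-L\ln(1-k/m)|\le\eta L.$$

For Gaussian $x$, the density of $y$ given $A_\Omega$ is at most $(\det\Gamma)^{-1/2}$. By (F1),
$$\mathbb E(\det\Gamma)^{-1}=\prod_{k\le K}\frac m{m-k-1}=e^{O(K)}.$$
Since $\int_0^1\ln(1-t/\kappa)\,dt=-\omega(\kappa)$, Lemma 7 gives $\mathbb P(\mathbb S)\le e^{-(\omega(\kappa)-\eta-o(1))KL}$.

For flat $x$ we have $h_K=Z_K$. By Lemma 2(a), outside a negligible event, success requires
$$L/m\le Z_K\le Ke^{-2(\ell_\kappa-\eta-o(1))L}.$$
For small $\eta$, this contradicts the hypothesis of (b). So $\mathbb S$ is negligible. A union bound over the $2^K\binom nK$ signed supports completes (b).

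**Lower bound in (a).** Fix a small $\delta>0$, and now put
$$d_k=\frac{m-k+1}m,\qquad a_k=d_k^{(1+3\delta)L},\qquad\ell=(1+2\delta)L,\qquad\epsilon=m^{-1/2}.$$
Let $Y$ be the set of $y$ in the range of $A_\Omega$ for which unrestricted OMP selects $\Omega$ in $K$ iterations, with $Z_k\le Ka_k^2$ for all $k$. We claim that
$$\mathbb E\operatorname{vol}(Y)\ge e^{-O(K)}\prod_ka_k. \tag{18}$$

Fix the order $1,\dots,K$, apply (F1), and write $y=Qz$. With probability tending to one, $|R_{kk}^2/d_k-1|\le K^{-1/4}$ for every $k$. Condition on such a diagonal, and fix $z$ in the box
$$a_k\le R_{kk}z_k\le(1+\epsilon)a_k\qquad(1\le k\le K).$$
The box has volume at least $\prod_k(\epsilon a_k/2)$. Since $L=o(m)$,
$$a_k^2-a_{k+1}^2=(2+o(1))(1+3\delta)L\,z_k^2/m$$
uniformly in $k$. Summing gives
$$\frac{2\ell}m\sum_{i\ge k}z_i^2\le a_k^2. \tag{19}$$

The restricted run selects $1,\dots,K$ in this order provided that $c_{kj}=\sum_{i=k}^jR_{ij}z_i$ satisfies $|c_{kj}|<a_k$ for all $k<j$. These conditions are independent across $j$. For fixed $j$ and decreasing $k$, the numbers $c_{kj}$ are samples of a Brownian motion started at $c_{jj}\in[a_j,(1+\epsilon)a_j]$, taken at the times $m^{-1}\sum_{k\le i<j}z_i^2$. The conditions for column $j$ hold if three successive events occur.

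1. The first sample lies in $[0,(1-\epsilon)a_j]$. The increment has standard deviation of order $\epsilon a_j$, so this has probability bounded below by a positive constant.
2. The motion then reaches $0$ before $a_j$. By gambler's ruin, this has probability at least $\epsilon$.
3. The motion restarted from $0$ avoids the event of Lemma 1 with $v_0=a_K^2/(2\ell)$ and $v_1=1/(2\ell)$. This has probability at least $1/2$. By (19), it gives $|c_{kj}|<a_k$ for all later samples.

So the prescribed order occurs with probability at least $(c_1\epsilon)^K$, for a constant $c_1>0$. In that case $h_k\ge a_k$, and $Z_k\le ma_k^2/(2\ell)\le Ka_k^2$ by (19). As $a_K=e^{-O(L)}$, Lemma 2(b) shows that the other columns cost a factor $e^{-o(K)}$.

Integrate over $z$ and sum over the $K!$ orders, which give disjoint sets of $y$. Since $K!\,\epsilon^{2K}=K!/m^K=e^{-O(K)}$, we obtain (18).

By (F2) and (F3), the event
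$$\mathcal A=\{\sigma_{\min}(A_\Omega)\ge e^{-\delta L},\ \operatorname{tr}\Gamma\le4K\}$$
fails with probability at most $e^{-(\kappa-1+o(1))\delta KL}$. By Lemma 7, (18) therefore remains true with the expectation restricted to $\mathcal A$.

On $\mathcal A$ we have $\det\Gamma\le4^K$. The set $e^{-\delta L}A_\Omega^\dagger Y$ lies in the ball of radius $\sqrt K$ and has volume at least $2^{-K}e^{-\delta KL}\operatorname{vol}(Y)$. By scale invariance, OMP recovers the signals in this set. The Gaussian density on the ball is $e^{-O(K)}$, so
$$\mathbb P(\mathbb S)\ge e^{-\delta KL-O(K)}\prod_ka_k=e^{-(\delta+(1+3\delta)\omega(\kappa)+o(1))KL}.$$
Letting $\delta\to0$ completes the proof. ∎

## 4. Conclusions

We determined the exponential order of the probability that OMP succeeds in $K$ iterations in three settings: Gaussian signals with $0<\theta<\theta_*$, flat signals with $1/5<\theta<1$, and Gaussian signals with $m/K\to\kappa>1$ and $\ln(n/K)=o(K)$. In these settings, the results show exactly how far the bound of [4] can be improved on the exponential scale. The exact exponents for flat signals with $\theta\le1/5$ and for strongly decaying signals are not determined here.

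## References

[1] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," *Proc. Asilomar Conf.*, 1993.

[2] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] J. Wen and W. Yu, "Exact sparse signal recovery via orthogonal matching pursuit with prior information," *Proc. IEEE ICASSP*, 2019; arXiv:1904.09398.

[5] J. Wen, R. Zhang and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] W. J. Su, "When is the first spurious variable selected by sequential regression procedures?" *Biometrika*, vol. 105, 2018.

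[7] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[8] M. Stojnic, "Random linear systems with sparse solutions – asymptotics and large deviations," arXiv:1612.06361, 2016.

[9] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] A. K. Fletcher, S. Rangan and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[11] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[13] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

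[14] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
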